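# How few spikes of a leaky integrate-and-fire encoder can determine a bandlimited signal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky integrate-and-fire (LIF) encoder reveals two things about its input: a linear equality at each spike, and the fact that its integrator stayed below threshold in between. The POCS method of Thao, Rzepka and Miśkowicz keeps only the equalities, and so needs Nyquist-rate firing for perfect recovery. We find how far a decoder using all the information can lower this requirement on the most favorable inputs, for every value of the leakage. For periodic inputs of odd dimension $T\ge3$, observed over one period, the least number of spikes that can determine an input is exactly $(T+3)/2$, although almost every input needs $T$. For an encoder observed over the whole time axis, the critical firing rate is the Nyquist rate for finite-energy inputs, half of it for bounded inputs that keep the integrator nonnegative, and zero for general bounded inputs. In the last case, we construct signals that are determined exactly by pairs of spikes lying as far apart as one wishes, and we show that infinitely many close pairs are necessary. We also give open sets of periodic inputs that a single spike locates to a prescribed accuracy, while the minimum-norm POCS estimate recovers a fraction $O(1/T)$ of their energy.

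**Index terms:** integrate and fire, leakage, bandlimited signals, time encoding, consistent reconstruction, POCS, sub-Nyquist uniqueness.

## I. Introduction

An LIF encoder emits a spike each time a leaky integral of its input reaches a threshold. Since the work of Lazar and Tóth [1], [2], perfect recovery from such spikes has been treated as a sampling problem in which each spike supplies one linear equation. Thao, Rzepka and Miśkowicz [3] showed that the method of projection onto convex sets (POCS) computes a pseudo-inverse of these equations. For periodic inputs, they observe that the solution is unique when there is at least one spike per Nyquist period on average, and only then, apart from a degenerate case. The multichannel condition of [4] similarly compares spikes with unknowns, and the later framework of [5] also works with linear data.

As noted in [3], the encoder also imposes inequalities, since the threshold is not reached between spikes. They are set aside there. Feichtinger et al. [6] used them to reconstruct any finite-energy bandlimited input up to an error proportional to the threshold, and Carbajal and Romero [7] extended this type of guarantee. Rzepka et al. [8] used the analogous information to improve reconstruction from level crossings. These results concern approximation. To our knowledge, they leave two questions open:

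1. Can the inequalities make reconstruction *exact* below the Nyquist rate?
2. If so, down to what rate?

Table I gives the answers. Our contributions are the following.

(a) For periodic inputs, we give a necessary and sufficient condition for uniqueness and deduce the exact minimum number of spikes.

(b) For bounded inputs observed at all times, we show that uniqueness is possible with an arbitrarily sparse output, and we prove a matching converse.

(c) We show that the inequalities can reduce the error of the POCS estimate by an unbounded factor on open sets of periodic inputs.

| Inputs | Quantity | Equalities alone | Complete output |
|---|---|---|---|
| periodic, dimension $T$ | least number of spikes | $T$ | $(T+3)/2$ |
| finite energy | critical density | $1$ | $1$ |
| bounded, nonnegative integrator | critical density | $1$ | $1/2$ |
| bounded | critical density | $1$ | $0$ |

*Table I. Firing needed for some input to be determined. Densities are infima, in spikes per Nyquist period, for an encoder observed on the whole axis.*

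The inputs that beat the Nyquist rate are special, and we do not obtain a sub-Nyquist encoder for all signals. The lower bounds, on the other hand, apply to every input of the class and to every decoder.

Section II fixes the setting. Section III treats periodic inputs by counting zeros, in the manner of the theory of Chebyshev systems [9]. Section IV builds inputs whose integrator swings almost from one threshold to the other and fires only where we choose. Section V combines this construction with a residue identity to obtain the sparse outputs, and then proves the remaining entries of Table I.

## II. System and signal settings

### A. LIF encoder

Let $\alpha\ge0$ be the leakage and $c\ge0$ the bias. Both are arbitrary throughout. We scale amplitudes so that the threshold is $1$, and write as in [3]
$$x^c:=x+c,\qquad A_\tau u(t):=\int_\tau^t e^{-\alpha(t-s)}u(s)\,ds .$$
Consider a locally finite train of spikes, with instants $t_n$ and signs $\varepsilon_n$. It is an *output* of $x$ if there is a left-continuous *state* $v$ such that
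$$v'=-\alpha v+x^c\quad\text{between spikes},\qquad v(t_n)=\varepsilon_n,\qquad v(t_n^+)=0, \tag{1}$$
$$|v(t)|<1\quad\text{whenever $t$ is not a spike instant}. \tag{2}$$
We refer to (1) as the equalities and to (2) as the inequalities.

On the window $(0,T]$, we set $t_0=0$ and $v(0^+)=0$. This is the encoder of [3]. On the window $\mathbb R$, no initial condition is given to the decoder. An output *determines* $x$ in a space if no other signal of that space admits this output.

Every spike satisfies $\varepsilon_nv'(t_n^-)\ge0$, that is, $\varepsilon_nx^c(t_n)\ge\alpha$. We call the spike *grazing* when equality holds.

### B. Signal spaces

All signals are real and have Nyquist period $1$.

- $\mathcal B_T$, for $T=2M+1\ge3$, is the space of $T$-periodic trigonometric polynomials of degree at most $M$, with the norm of $L^2(0,T)$. It has dimension $T$, and a nonzero element has at most $T-1$ zeros per period, counted with multiplicity. Its window is $(0,T]$.
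- $\mathcal B_\infty$ is the space of entire functions of exponential type at most $\pi$ that are bounded on $\mathbb R$, and $\mathcal B_2:=\mathcal B_\infty\cap L^2(\mathbb R)$. Their window is $\mathbb R$.

These spaces are closed under differentiation, and $|u(z)|\le\|u\|_\infty e^{\pi|\mathrm{Im}\,z|}$ in $\mathcal B_\infty$ [10]. The spikes of a bounded input are uniformly separated, because $v'$ is bounded. Their upper density is
$$\rho^+:=\limsup_{r\to\infty}\ \sup_a\ \frac{\#\{n:t_n\in[a,a+r]\}}{r}.$$
We use two classical facts.

**(F1)** On a uniformly separated set of upper density less than $\sigma$, every square-summable sequence is interpolated by a function of $L^2(\mathbb R)$ of type at most $\pi\sigma$ (Beurling and Kahane, see [11]). Since finitely many points can be added to the set, the functions of this kind that vanish on it form an infinite-dimensional space.

**(F2)** If a nonzero element of $\mathcal B_\infty$ has $n(r)$ zeros in $[-r,r]$, then $\liminf_{r\to\infty} n(r)/2r\le1$ (Jensen's formula, see [10]).

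The letter $C$ denotes positive constants that may change from line to line.

### C. Inputs with a common output

Suppose that $x$ and $x+u$ share an output. Their states have the same jumps, so the difference $w$ of the states is continuous and satisfies
$$w'+\alpha w=u,\qquad w(t_n)=0,\qquad |v+w|<1\ \text{ off the spikes}. \tag{3}$$
On $(0,T]$ we also have $w(0)=0$, so that $w=A_0u$. Conversely, any such $w$ gives an input $x+u$ with the same output.

On $\mathbb R$, the function $w$ is bounded. It equals $A_{-\infty}u$ if $\alpha>0$ and is a primitive of $u$ if $\alpha=0$. In both cases $w\in\mathcal B_\infty$.

Applying $\varepsilon_nx^c(t_n)\ge\alpha$ to $x+u$ gives
$$\varepsilon_nu(t_n)\ge0\quad\text{at every grazing spike of }x. \tag{4}$$
On a bounded interval, the grazing spikes are the only obstacle to small perturbations.

**Lemma 1.** *Let $J$ be $(0,T]$ or a compact interval, and let $w$ be smooth and vanish at the spikes. At each grazing spike in $J$, assume either that $\varepsilon_nw'(t_n)>0$, or that $w$ vanishes at least to the order to which $v-\varepsilon_n$ vanishes from the left. Then $|v+\eta w|<1$ off the spikes in $J$, for all small $\eta>0$.*

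*Proof.* The order in question is finite by analyticity. At every spike in $J$, grazing or not, we have $\varepsilon_nv\ge1/2$ and $\varepsilon_nw\le C(1-\varepsilon_nv)$ on a left neighborhood. On the rest of $J$, $\sup|v|<1$. ∎

## III. Periodic inputs

### A. Condition for uniqueness

Let $x\in\mathcal B_T$ fire $N$ times. List the signs $(-1)^n\varepsilon_n$ of its grazing spikes in order, and let $\nu$ be the number of sign changes in this list. Each sign change turns out to be worth one extra sample.

**Proposition 1.** *The output of $x$ determines it in $\mathcal B_T$ if and only if $N+\nu\ge T$.*

*Proof.* Suppose that $x+u$ has the same output, with $u\ne0$. Since $(e^{\alpha t}w)'=e^{\alpha t}u$, Rolle's theorem gives a zero $\zeta_n$ of $u$ in each interval $(t_{n-1},t_n)$. Put
$$f(t):=u(t)\Big/\prod_{n=1}^N(\zeta_n-t).$$
By (4), $(-1)^n\varepsilon_nf(t_n)\ge0$ at the grazing spikes. So $f$ has weakly alternating signs at $\nu+1$ points.

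This forces at least $\nu$ zeros of $f$ in the closed interval spanned by these points. Indeed, the monic polynomial formed with those zeros also alternates weakly. If its degree were less than $\nu$, its $\nu$th divided difference would be a vanishing sum of terms of one sign. The polynomial would then vanish at all $\nu+1$ points, which is impossible. Thus $u$ has at least $N+\nu$ zeros in $(0,T]$, and $N+\nu\le T-1$.

Conversely, assume $N+\nu\le T-1$. Choose $T-1$ distinct nodes in $(0,T]$:

- the $N$ spike instants;
- one more node between each two consecutive grazing spikes that produce a sign change;
- the remaining nodes before $t_1$, or anywhere if $N=0$.

By dimension, there is $u\ne0$ such that $w=A_0u$ vanishes at all nodes. Counting $0$ as a node, $u$ has a zero strictly between any two consecutive nodes. These $T-1$ zeros exhaust those of $u$. Hence they are simple, $w$ has no further zero in $(0,T]$, and $u$ alternates strictly in sign at the nodes.

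By the placement of the extra nodes, $\varepsilon_nu(t_n)$ has the same sign at all grazing spikes. We may take this sign to be positive. As $w'(t_n)=u(t_n)$, Lemma 1 shows that $x+\eta u$ has the same output as $x$. ∎

The same use of Rolle's theorem shows that the equalities alone determine $x$ exactly when $N\ge T$.

### B. Least number of spikes

To place grazing spikes at will, we use a standard consequence of Brouwer's theorem.

**Lemma 2.** *Let $F_1,\dots,F_q\ge0$ be continuous on the simplex $\{\Delta_i\ge0,\ \sum\Delta_i=T\}$. Assume that they never all vanish, and that $F_i=0$ whenever $\Delta_i=0$. Then at some point they are all equal and positive.*

*Proof.* Let $\bar F$ be their mean and $G_i:=(\bar F-F_i)_+$. Take a fixed point of the map $\Delta_i\mapsto T(\Delta_i+G_i)/(T+\sum_jG_j)$. It satisfies $\Delta_i\sum_jG_j=TG_i$. If the $F_i$ were not all equal there, an index with $F_i>\bar F$ would have $\Delta_i=0$ and hence $F_i=0$, a contradiction. ∎

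**Proposition 2.** *No output with fewer than $(T+3)/2$ spikes determines its input in $\mathcal B_T$. Some input with $x^c\ge\alpha$ is determined by exactly $(T+3)/2$ spikes.*

*Proof.* Suppose that $N\le(T+1)/2$ and $N+\nu\ge T$. Then $N=(T+1)/2$ and $\nu=N-1$. So all spikes are grazing and have a common sign $\varepsilon$.

Let $f:=\varepsilon x^c-\alpha\in\mathcal B_T$, which vanishes at every $t_n$. The function $e^{\alpha t}(\varepsilon v-1)$ has derivative $e^{\alpha t}f$ and reaches $0$ from below at $t_n$. So $f>0$ just to the left of each $t_n$. Each interval $[t_n,t_{n+1})$ therefore contains a positive even number of zeros of $f$. This gives at least $2(N-1)+1=T$ zeros in one period, a contradiction.

For the example, let $N=M+2$. For $0=t_0\le t_1\le\dots\le t_N=T$, put
$$g(t):=\prod_{n=1}^M\sin^2\frac{\pi(t-t_n)}T,\qquad F_n:=\int_{t_{n-1}}^{t_n}e^{\alpha(s-t_{n-1})}g(s)\,ds .$$
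Lemma 2, applied to $\Delta_n=t_n-t_{n-1}$, gives instants for which all $F_n$ equal some $F>0$. Set $x^c:=\alpha+g/F$. After a reset at $t_{n-1}$, the state is nonnegative and satisfies
$$e^{\alpha(t-t_{n-1})}\big(v(t)-1\big)=-1+\frac1F\int_{t_{n-1}}^te^{\alpha(s-t_{n-1})}g(s)\,ds .$$
So the next spike is at $t_n$. All spikes are positive, and exactly the first $M$ are grazing. Hence $N+\nu=(M+2)+(M-1)=T$. ∎

### C. Decoding and time quantization

A determined input can be recovered by POCS. One replaces the affine set of [3] by the closed convex set of signals satisfying (1) and $|v|\le1$. This set meets $\mathcal B_T$ only at $x$, because the midpoint of $x$ and any other common point would satisfy (2). Recovery also tolerates timing errors.

**Corollary 1.** *Let $x$ be determined in $\mathcal B_T$. There is a constant $C$, depending on $x$, with the following property. If $y\in\mathcal B_T$ has the same number and signs of spikes, at instants within $\tau$ of those of $x$, then $\|y-x\|\le C\tau$.*

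*Proof.* Let
$$\phi(u):=\sum_n|A_{t_{n-1}}u(t_n)|+\sum_{n\text{ grazing}}\big(-\varepsilon_nu(t_n)\big)_+ .$$
The first half of the proof of Proposition 1 shows that $\phi(u)>0$ for $u\neq0$. By homogeneity and compactness, $\|u\|\le C\phi(u)$.

An input $y$ with $N$ spikes satisfies $|A_0y^c|\le N+1$, so $y$ and $y'$ are bounded by a constant. Its own equalities, and the bounds $\varepsilon_ny^c\ge\alpha$ at its own spikes, then give $\phi(y-x)\le C\tau$. ∎

### D. Typical inputs

**Proposition 3.** *For Lebesgue-almost every $x\in\mathcal B_T$, the output determines $x$ if and only if $N\ge T$.*

*Proof.* An input $x$ determined with $N<T$ has a first grazing spike $t_n$. Near $x$, the first $n-1$ spike instants depend smoothly on the input. So
$$F(y,t):=A_{t_{n-1}(y)}y^c(t)-\varepsilon_n$$
is smooth near $(x,t_n)$.

The node construction of Proposition 1 gives $u$ such that $A_0u$ vanishes at $t_1,\dots,t_{n-1}$ but not at $t_n$. The derivative of $F$ in the direction $u$ is $A_0u(t_n)\ne0$. Thus $\{F=0\}$ is locally a manifold of dimension $T$.

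Grazing means $\partial_tF=0$, which makes the input a critical value of the projection of this manifold onto $\mathcal B_T$. Countably many such neighborhoods cover all the pairs $(x,t_n)$, and Sard's theorem concludes the proof. ∎

## IV. Inputs that approach the thresholds

### A. Prescribed excursions of the state

A state that almost reaches a threshold gives nearly the same constraint as (4), without spending a spike. The next proposition produces such near misses between all consecutive zeros of a signal. For $\alpha=0$, it amounts to prescribing the critical values of a primitive, and existence then goes back to MacLane (see [12]). We need a version with leakage, resets and uniform bounds.

Put $\sigma_k:=(-1)^k$ and $m^*:=1/(2+16\alpha^2)$.

**Proposition 4.** *Let $K\subset\mathbb Z$, $\lambda\in[1/2,1]$, and $m_k\in(0,m^*]$ for $k\in\mathbb Z$. There exist*

- *a function $f\in\mathcal B_\infty$ whose zeros $z_k$, $k\in\mathbb Z$, are real and simple, with $z_0=0$ and $\sigma_kf>0$ on $(z_k,z_{k+1})$;*
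- *instants $\xi_k\in(z_k,z_{k+1}]$ for all $k$, and $a_k<b_k$ in $(z_k,\xi_k)$ for $k\in K$;*
- *a solution $v$ of $v'=-\alpha v+f$ that is reset to $0$ just after each $a_k$ and $b_k$;*

*such that the following hold with $\omega=\pi$.*

*(i) $v(a_k)=\sigma_k\lambda$ and $v(b_k)=\sigma_k$, with nonzero left derivatives, and $|v|<1$ at all other instants.*

*(ii) $v(\xi_k)=\sigma_k(1-m_k)$ and $v'(\xi_k)=0$.*

*(iii) $\frac16\sinh(\omega|\mathrm{Im}\,z|)\le|f(z)|\le C_0e^{\omega|\mathrm{Im}\,z|}$.*

*(iv) $\delta\le z_{k+1}-z_k\le C_0$, and any two of the instants $a_k,b_k,\xi_k$ are at least $\delta$ apart.*

*The constants $C_0,\delta>0$ depend only on $\alpha$. If the data are $2M$-periodic in $k$, there is also a $T$-periodic solution with $f\in\mathcal B_T$, $z_{2M}=T$ and $\omega=2\pi M/T$.*

The proof is in the Appendix.

### B. Reconstruction from one spike

Let $\hat x$ be the limit of the POCS iteration of [3] started from zero. It is the minimum-norm solution of the equalities.

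**Proposition 5.** *For every odd $T\ge3$ and $\epsilon>0$, there is a nonempty open set of inputs $x\in\mathcal B_T$ such that $x$ fires exactly once, every input with the same output is within $\epsilon$ of $x$, and*
$$\|x-\hat x\|^2\ge(1-C/T)\,\|x\|^2,\qquad \|x\|^2\ge T/C .$$
*Here $C$ depends only on $\alpha$ and $c$.*

*Proof.* Use the periodic case of Proposition 4 with $K=2M\mathbb Z$, $m_k=m$ and $\lambda=1-m$. Shift time so that $a_0=0$. The input $f-c$ then fires only at $b_0$ in $(0,T]$, without grazing. Its state takes the alternating values $\pm(1-m)$ at the $T$ instants $\xi_0,\dots,\xi_{2M-1},T$.

Choose a neighborhood $\Omega_m$ of $f-c$, of radius at most $m$, in which every input fires once, within $m$ of $b_0$, and these state values change by less than $m$.

Suppose that, along a sequence $m\to0$, there are $x\in\Omega_m$ and $\|u\|\ge\epsilon$ such that $x+u$ has the same output as $x$. Normalize $u$ and pass to a subsequential limit. The instants remain distinct by (iv). By (3), we obtain $u\ne0$ for which $w=A_0u$ satisfies
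$$w(0)=w(b_0)=0,\qquad\sigma_kw(\xi_k)\le0\quad(0\le k<2M),\qquad w(T)\le0 .$$
Thus $e^{\alpha t}w$ alternates weakly at $T+2$ points. Its derivative $e^{\alpha t}u$ vanishes on no interval, so it alternates strictly at $T+1$ points. This gives $T$ zeros of $u$ in one period, a contradiction. The accuracy claim therefore holds on $\Omega_m$ for small $m$.

Next, $\hat x$ is the orthogonal projection of $x$ onto the line spanned by the element $h\in\mathcal B_T$ that represents the functional $u\mapsto A_0u(t_1)$. By (iv), $t_1$ lies between two positive constants, so $|\langle h,x\rangle|\le1+ct_1\le C$.

Test $h$ against the Fejér kernel of degree $M$ centered at $t_1$ with peak value $1$. This kernel is nonnegative, has slope at most $\pi$ and has squared norm at most $2$. Hence $\|h\|\ge1/C$, and $\|\hat x\|\le C$.

Finally, on each of the $M$ intervals per period where $f<0$, we have $|f-c|\ge|f|$ and $\int|f|\ge1/2$ (Appendix, step 4). Their lengths are at most $C_0$, so $\|x\|^2\ge T/C$ for small $m$. The Pythagorean theorem completes the proof. ∎

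## V. Encoding over the whole time axis

### A. Arbitrarily sparse outputs

By Lemma 1, finitely many near misses never give exact uniqueness. Infinitely many can.

**Proposition 6.** *Let $(L_j)_{j\ge1}$ be any sequence of positive numbers. There is an input $x\in\mathcal B_\infty$ that is determined in $\mathcal B_\infty$ by an output on $\mathbb R$ whose only spikes $t_1<t_2<\cdots$ satisfy*
$$t_{2j+1}-t_{2j}\ge L_j,\qquad j\ge1 .$$
*All these spikes are positive, and none is grazing.*

*Proof.* Choose even integers $0<k_1<k_2<\cdots$ with $\delta(k_{j+1}-k_j-1)\ge L_j$. For $k\ne0$, put $B_k:=k_{2|k|}$, so that $B_k\ge4|k|$. Apply Proposition 4 with
$$K=\{k_j:j\ge1\},\qquad\lambda=1,\qquad m_0=m^*,\qquad m_k=m^*B_k^{-k^2}\quad(k\neq0).$$
Then $v$ is a state of $x:=f-c$, and its spikes $a_{k_j},b_{k_j}$ have the stated properties.

Let $w$ be as in (3) for some input with this output. Then $w\in\mathcal B_\infty$ vanishes at the spikes, and (ii) gives
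$$\sigma_kw(\xi_k)\le m_k,\qquad k\in\mathbb Z. \tag{5}$$
We must show that $w=0$.

*1) An auxiliary function.* Call a point *regular* if it is at distance at least $\delta/10$ from all the $z_k$ and $\xi_k$. By (iv), there are arbitrarily large circles $|z|=r$ consisting of regular points. At regular points,
$$|f(z)|\ge C^{-1}e^{\pi|\mathrm{Im}\,z|}. \tag{6}$$
This follows from (iii) when $|\mathrm{Im}\,z|\ge\delta/20$. Closer to the axis, apply Harnack's inequality to $\log(C/|f|)$ on the disc of radius $\delta/10$ about $z$.

We claim that there is a meromorphic function $\Gamma$ whose only poles are simple poles at the $\xi_k$, with residues $\sigma_k\gamma_k$, such that
$$0<\gamma_k\le C(1+k^2),\qquad|\Gamma(z)|\le C(1+|z|^2)e^{-\pi|\mathrm{Im}\,z|}\ \text{ at regular points}. \tag{7}$$
If $\alpha=0$, then $\xi_k=z_{k+1}$, and we take $\Gamma=-1/f$.

If $\alpha>0$, then $f(\xi_k)=\alpha\sigma_k(1-m_k)$, so $\xi_k<z_{k+1}$. Let $E:=\bigcup_k[\xi_k,z_{k+1}]$ and
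$$H(z):=\exp\int_E\Big(\frac1{s-z}-\frac s{1+s^2}\Big)ds .$$
This extends to a real meromorphic function with simple zeros $z_k$ and simple poles $\xi_k$. Its argument lies in $(0,\pi)$ in the upper half-plane. It therefore has the Nevanlinna representation [10]
$$H(z)=pz+p'+\sum_kq_k\frac{1+\xi_kz}{\xi_k-z},\qquad q_k>0,\quad\sum_kq_k<\infty,$$
with real constants $p,p'$. Hence $|H(z)|\le C(1+|z|^2)$ at regular points, and the residue of $H$ at $\xi_k$ is $-q_k(1+\xi_k^2)$. By (6), $\Gamma:=-H/f$ satisfies (7).

*2) A residue identity.* Fix $i\in\mathbb Z$ and $n\ge|i|$, and put
$$R(z):=\frac{\prod_{|k|\le n,\ k\ne i}(z-\xi_k)^2}{\prod_{j=1}^{2n+2}(z-a_{k_j})(z-b_{k_j})}.$$
The function $wR$ is entire, and $R(z)=O(|z|^{-4})$. So $wR\Gamma=O(r^{-2})$ on the regular circles. The residue theorem gives the absolutely convergent identity
$$\sum_k\sigma_kw(\xi_k)\,\gamma_kR(\xi_k)=0. \tag{8}$$
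No $\xi_k$ lies between the two spikes of a pair, so $R(\xi_k)\ge0$ for all $k$. This is the reason for firing in pairs. By (5) and (8),
$$-\sigma_iw(\xi_i)\,\gamma_i\le\sum_{|k|>n}m_k\gamma_k\frac{R(\xi_k)}{R(\xi_i)} . \tag{9}$$

*3) Passage to the limit.* Let $|k|>n$. Then $2n+2\le2|k|$, so $\xi_i$, $\xi_k$ and all the zeros and poles of $R$ lie in an interval of length $CB_k$. These points are at least $\delta$ apart, and $R$ has $8n+4\le8|k|$ linear factors. Thus
$$R(\xi_k)/R(\xi_i)\le(CB_k)^{8|k|},$$
with $C$ independent of $n$. The right side of (9) is then at most
$$\sum_{|k|>n}Ck^2(CB_k)^{8|k|}B_k^{-k^2}.$$
This is the tail of a convergent series. Letting $n\to\infty$ gives $\sigma_iw(\xi_i)\ge0$ for every $i$.

Now use (8) with $n=i=0$. All weights $\gamma_kR(\xi_k)$ are positive, so $w(\xi_k)=0$ for all $k$. Hence $w\Gamma$ is entire, and by (7) it is a polynomial of degree at most $2$. It vanishes at infinitely many spikes, so $w=0$. ∎

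When $\alpha>0$, the state before $t_1$ equals $A_{-\infty}x^c$. The output is thus that of an encoder started at rest in the remote past.

### B. Necessity of close pairs

The pairs in Proposition 6 can neither be finite in number nor be replaced by isolated spikes.

**Proposition 7.** *There is $d>0$, depending only on $\alpha$, such that every output determining its input in $\mathcal B_\infty$ has infinitely many gaps $t_{n+1}-t_n<d$.*

*Proof.* We first build a one-spike state
$$V(t)=Y(t)-e^{-\alpha t}1_{t>0},\qquad Y\in\mathcal B_\infty,$$
with $V(0)=1$, $V'(0^-)>0$, $|V|<1$ elsewhere, and $|V|+|V'|=O(t^{-2})$. Let $\beta(t):=\big(\sin(\pi t/4)/(\pi t/4)\big)^4$.

- If $\alpha>0$, take $Y(t)=\beta(t-\tau)/\beta(\tau)$ with $\tau>0$ small. Then $0\le Y<1$ outside $[0,2\tau]$, and $Y-1=O(\tau^2)<e^{-2\alpha\tau}$ inside.
- If $\alpha=0$, consider $\beta(t)+\int_{-\infty}^t\beta\big/\int_{\mathbb R}\beta$. It takes values in $(0,2)$ and first reaches $1$ in $(-4,0)$, where its derivative is positive. Translate this crossing to $0$ to obtain $Y$.

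In both cases,
$$1-|V(t)|\ge C^{-1}\min(1,|t|). \tag{10}$$

Suppose that an output has only finitely many gaps shorter than a large number $d>3$. After discarding finitely many indices, we are left with an index set $\Lambda$ of $d$-separated spikes. Put
$$\bar v(t):=\sum_n\varepsilon_nV(t-t_n)+\sum_{n\in\Lambda}r_n\beta(t-t_n),$$
where the first sum runs over all spikes.

Choose $(r_n)$ so that $\bar v(t_n)=\varepsilon_n$ for $n\in\Lambda$. The matrix of this system differs from the identity by $O(d^{-2})$ as an operator on $\ell^\infty$, and its columns tend to zero at infinity. The right side is bounded, and is $O(d^{-2})$ for large $|t_n|$. So there is a bounded solution, which is also $O(d^{-2})$ for large $|t_n|$. Consequently, the conditions
$$\bar v(t_n)=\varepsilon_n,\qquad\varepsilon_n\bar v'(t_n^-)>0 \tag{11}$$
hold outside a finite set of spikes.

By (F1), there is $g\in L^2$ of type at most $\pi/3$ that equals $1$ on this finite set and $0$ at all other spikes. Add $g^2h$ to $\bar v$, where $h\in L^2$ has type at most $\pi/3$ and suitable values and slopes on the finite set. Then (11) holds at every spike.

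For large $|t|$, $\bar v$ differs from the term $\varepsilon_nV(t-t_n)$ of the nearest spike, if there is one, by $O(d^{-2})$ in value and slope. The difference vanishes at $t_n$. By (10), if $d$ is large enough, $|\bar v|<1$ off the spikes outside a compact interval $J$.

Put $w:=\bar v-v$. The jumps cancel, and $u:=w'+\alpha w$ belongs to $\mathcal B_\infty$. The remaining freedom in $h$ lets us take $u\ne0$. For small $\eta>0$, the function $\eta w$ satisfies (3), by convexity outside $J$ and by Lemma 1 inside $J$. So $x+\eta u$ has the same output as $x$. ∎

### C. Nonnegative states

Proposition 6 draws information from both thresholds, although only one of them fires. If the state stays nonnegative, as in unipolar operation, the possible gain is a factor of two.

**Proposition 8.** *An output with $v\ge0$ and $\rho^+<1/2$ never determines its input in $\mathcal B_\infty$. For every odd $T\ge3$, some output with $v\ge0$ and $\rho^+=(T+3)/(2T)$ does.*

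*Proof.* For the first claim, (F1) gives a nonzero $g\in L^2$ of type at most $\pi/2$ that vanishes at the spikes. Then $w=-\eta g^2$ satisfies (3) for small $\eta>0$.

For the second, extend the example of Proposition 2 periodically, which is possible because $t_N=T$. Consecutive grazing spikes are one or three indices apart. Over $L$ periods we therefore have $N=L(M+2)$ and $\nu=LM-1$.

If $x+u$ has the same output, the count in Proposition 1 gives at least $L(T+1)-1$ zeros of $u$ in these periods. By (F2), $u=0$. ∎

### D. Finite-energy inputs

**Proposition 9.** *An output of $x\in\mathcal B_2$ determines it in $\mathcal B_2$ if $\rho^+>1$, and does not if $\rho^+<1$.*

*Proof.* Recall that $x(t)\to0$ as $|t|\to\infty$.

Assume first that $c>\alpha$. For large $|t|$ we have $v'\ge(c-\alpha)/2$. So the encoder fires indefinitely in both directions, and for large $|t|$,
$$v(t)\ge0,\qquad1-v(t)\ge\tfrac12(c-\alpha)(t_n-t), \tag{12}$$
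where $t_n$ is the next spike. At both ends, the gaps converge to the firing period for $x=0$. Thus $\rho^+$ is an ordinary density.

If $\rho^+>1$, (F2) forces $w=0$ in (3). If $\rho^+<1$, (F1) gives a nonzero $w\in\mathcal B_2$ that vanishes at all spikes, and to any desired order at the finitely many grazing ones. Since $w$ and $w'$ are bounded, (12) and Lemma 1 show that $\eta w$ satisfies (3) for small $\eta>0$.

Now assume $c\le\alpha$. The time needed to go from $0$ to $\pm1$ tends to infinity with $|t|$, so $\rho^+=0$. Let $E_\pm:=\{\pm v\ge1/2\}$. We claim that some nonzero bounded function $s$, of type at most $\pi/3$, satisfies $\pm s>0$ on $E_\pm$ outside a compact interval $J$.

- If $\alpha>0$, then $v'\ge\alpha/8$ wherever $v\le-1/4$ and $|t|$ is large. As $v$ is bounded and resets to $0$, the set $E_-$ is bounded. Take $s=1$.
- If $\alpha=0$, then $v'\to0$, so the distance between points of $E_+$ and $E_-$ tends to infinity at both ends. Take the function equal to $1$ where $E_+$ is the nearer set and to $-1$ elsewhere. Convolve it with a nonnegative kernel of type at most $\pi/3$ and integral $1$, adding a small constant if the result is zero.

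By (F1), choose a nonzero $g\in L^2$ of type at most $\pi/3$ that vanishes at all spikes, and to high order at those in $J$. For small $\eta>0$, the function $w=-\eta sg^2\in\mathcal B_2$ satisfies (3). This follows from its sign and size outside $J$, and from Lemma 1 inside $J$. ∎

### E. Future research

The margins in Proposition 6 decay very fast, and the proof uses observation in both time directions. We claim no robustness of that example to threshold noise. Two questions remain open: how sparse a determining output can be for a given decay of the margins, and what happens when a bounded input is observed only on a half-line.

## VI. Conclusion

The Nyquist condition of [3] is exact for the equalities of an LIF encoder. It remains the right threshold for the complete output when the input has finite energy or is a typical periodic signal. It is not a limit of the encoder on all inputs. Grazing spikes can reduce the count to $(T+3)/2$ in the periodic setting, and no further. Among bounded signals observed at all times, near misses of the thresholds allow exact determination by arbitrarily rare pairs of spikes. None of these limits depends on the leakage.

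## Appendix

### Proof of Proposition 4

Steps 1 to 4 treat periodic data. Write $\ell_k:=1-m_k\ge1/2$. Call $(z_k,z_{k+1})$ the $k$th *lobe*, and call $a_k,b_k,\xi_k$ its *targets*, with respective *levels* $\lambda,1,\ell_k$.

*1) Existence.* Place marks $z_k\le a_k\le b_k\le\xi_k\le z_{k+1}$ for $0\le k<2M$, with $z_0=0$ and $z_{2M}=T$, and extend them periodically. Omit $a_k,b_k$ if $k\notin K$. If $\alpha=0$, identify $\xi_k$ with $z_{k+1}$. The lengths of the arcs between consecutive marks range over a simplex. Put
$$g(t):=\prod_{k=1}^{2M}\sin\frac{\pi(z_k-t)}T\in\mathcal B_T,$$
which has sign $\sigma_k$ on the $k$th lobe.

Let $e$ be a target of level $r$ in this lobe, and let $e'$ be the preceding target. Put $r':=\ell_{k-1}$ if $e'=\xi_{k-1}$, and $r':=0$ otherwise. To the arc ending at $e$, assign the value
$$\frac{\big(\sigma_kA_{e'}g(e)\big)_+}{r+r'\exp(-\alpha(e-e'))}.$$
If $\alpha>0$, assign to the arc $[\xi_k,z_{k+1}]$ the value $\max_{[\xi_k,z_{k+1}]}|g|\big/(\alpha\ell_k)$.

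Each value is continuous and vanishes when its arc degenerates. For an arc starting at $z_k$, this holds because $\sigma_kg\le0$ on $[\xi_{k-1},z_k]$. The values cannot all vanish: this would force $\xi_k=z_{k+1}$ for all $k$, and then any arc of positive length has a positive value.

Lemma 2 makes all the values equal to some $F>0$, so all arcs have positive length. Set $f:=g/F$. The solution $v$ then takes the required value at every target, and
$$\max_{[\xi_k,z_{k+1}]}|f|=\alpha\ell_k. \tag{13}$$

*2) Growth and curvature.* Let $\mu$ be the smallest of the maxima of $|f|$ over the lobes. We use a standard argument from the theory of comb functions [12]. For real $s$ with $|s|<\mu$, all $2M$ zeros per period of $f-s$ are real. So $f/\mu$ maps the upper half-plane into $\mathbb C\setminus[-1,1]$.

Compose $f/\mu$ with the Green function of that domain with pole at infinity. The result is a positive harmonic function $G$ with $G(iy)/y\to\omega$ as $y\to\infty$. Hence $G(z)\ge\omega\,\mathrm{Im}\,z$. Since $|f|\ge\mu\sinh G$,
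$$|f(z)|\ge\mu\sinh(\omega|\mathrm{Im}\,z|). \tag{14}$$

On the real axis, put
$$\kappa(t):=-(\log|f|)''(t)=\sum_{k\in\mathbb Z}(t-z_k)^{-2}>0 .$$
The product formula for the sine gives
$$|f(t+i)|^2=f(t)^2\prod_k\big(1+(t-z_k)^{-2}\big)\le f(t)^2e^{\kappa(t)} .$$
As $\omega\ge2\pi/3$, we have $\sinh\omega>3.9$. So (14) yields
$$\kappa(t)\ge1\quad\text{wherever }0<|f(t)|\le2\mu. \tag{15}$$

*3) No level is reached early.* By symmetry, consider a lobe with $\sigma_k=1$. By strict log-concavity, the set $E_r$ of its points where $f>\alpha r$ is an open interval.

For a target $e$ of level $r$, the function $\exp(\alpha t)(v-r)$ is negative just after $e'$ and vanishes at $e$. On $(e',e)$, its derivative is positive exactly on $E_r$. So $E_r$ meets $(e',e)$. Moreover, $v<r$ on $(e',e)$ provided that $e\le\sup E_r$. It therefore suffices to check that
$$\xi_k=\sup E_{\ell_k},\qquad a_k\in E_\lambda,\qquad b_k\in E_1. \tag{16}$$
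These relations also give the claims about derivatives in (i) and (ii). They are immediate when $\alpha=0$, so let $\alpha>0$.

The first relation follows from (13), because $f$ decreases strictly after $\sup E_{\ell_k}$. Equation (13) also shows that $\mu\ge\alpha/2$.

The second holds because $E_\lambda$ has points before $a_k$, while its subset $E_1$ has points after $a_k$.

Suppose that the third fails. Since $E_1$ meets $(a_k,b_k)$, the function $f$ then decreases on $[b_k,\xi_k]$ from at most $\alpha$ to $\alpha\ell_k$. By (15),
$$\tfrac12(\xi_k-b_k)^2\le\log(1/\ell_k)\le2m_k .$$
On the other hand, $1/2\le v(\xi_k)\le\alpha(\xi_k-b_k)$. Together these give $m_k\ge1/(16\alpha^2)>m^*$, a contradiction. This proves (16).

The opposite threshold is not reached on $(e',e)$ either. If $e'$ is a reset, then $v\ge0$ there. If $e'=\xi_{k-1}$, then $f\ge-\alpha\ell_{k-1}$ there by (13), so $v\ge-\ell_{k-1}$. This proves (i) and (ii).

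*4) Uniform bounds.* We have $\sigma_kv(z_k)\le0$, and $\sigma_kv$ reaches at least $1/2$ by the end of the $k$th lobe. So $\int|f|\ge1/2$ over each lobe. On the lobe whose maximum is $\mu$, (15) bounds this integral by $\mu\sqrt{2\pi}$. Hence $\mu>1/6$.

Let $S:=\|f\|_\infty$. By (14) and Jensen's formula on a disc centered at $t+i$, any unit interval contains at most $C(1+\log^+S)$ zeros of $f$. The number of resets in it obeys a bound of the same form. In the sense of distributions,
$$f=v'+\alpha v+\sum_{\text{resets }e}v(e)\,\delta_e,$$
where $\delta_e$ is the Dirac mass at $e$ and $|v|\le1$. Convolve with a fixed Schwartz function whose Fourier transform equals $1$ on $[-\pi,\pi]$. This gives $S\le C(1+\log^+S)$, so $S\le C$. Together with (14), this proves (iii).

Now $f$ and $v'$ are bounded. Each lobe has area at least $1/2$, and $v$ changes by at least $1/2$ between consecutive targets. This gives the lower bounds in (iv).

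If a disc of radius $r$ centered at a real point $t$ contains no zero, then $\log|f(t)|$ is the mean of $\log|f|$ over its boundary. By (iii), this mean tends to infinity with $r$, whereas $|f(t)|\le C$. This gives the upper bound in (iv).

*5) General data.* For each $M$, repeat periodically the data with indices $-M\le k<M$, and apply steps 1 to 4. The constants do not depend on $M$. Along a subsequence $M\to\infty$, all marks converge, and $f$ converges locally uniformly in $\mathbb C$.

The limit satisfies (iii) with $\omega=\pi$, and (iv). By Hurwitz's theorem, its zeros are exactly the limits of the $z_k$, and they are simple. The following properties also pass to the limit:

- the values of $v$ at the targets, and equation (13);
- the bound $\kappa\ge C_0^{-2}$ on every lobe;
- the bound $\kappa\ge1$ wherever $0<|f|<\alpha$.

These are all that step 3 uses, so (i) and (ii) hold for the limit as well. ∎
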